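# Operator surrogates from random training inputs: exact worst-case generalization rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case generalization rates are determined for surrogates of holomorphic maps between Hilbert spaces that are trained on i.i.d. inputs. The setting is that of Herrmann, Schwab and Zech: inputs range over a cube with side lengths of order $j^{-s}$, and the map is bounded and holomorphic on a neighborhood of the cube. For $N$ exact evaluations at chosen inputs, the optimal rate is $s-\frac12$. We prove that for inputs drawn uniformly from the cube it is exactly $s-1+\frac1{4s}$ if one sample must serve all maps, and exactly $s-1+\frac1{2s+1}$ if the map is fixed before sampling. Random inputs therefore cost a power of $N$, for every architecture and every training method. We also find the exact rates for noisy outputs and for training inputs that are smoother than the test inputs. With exact outputs, smoother training inputs improve the rate.

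## 1 Introduction

Surrogates of maps between function spaces are built from finitely many input-output pairs. The inputs are usually drawn at random. The surrogate, however, is often evaluated at atypical inputs, for instance inside an optimization loop, and then its worst-case error matters.

Herrmann, Schwab and Zech [10, Sec. 3] point out that their spectral surrogate is computed from chosen inputs, as opposed to i.i.d. ones, and that it comes with a worst-case bound. This raises a question. *How small can the worst-case error be made from i.i.d. inputs, if the outputs are exact and any training method is allowed?*

### 1.1 Existing results

In [10], the operator is bounded and holomorphic on a Hilbert space neighborhood of a cube of smoothness $s>1$, and its values have smoothness $t>0$. Sparse-grid interpolation from $N$ scalar queries is shown to attain the worst-case rate $\min\{s-1,t\}$. Here and below, rates are understood up to an arbitrarily small loss. A theorem of Li and Zhang [17] implies that the Kolmogorov widths of the image of the cube decay with rate $s-\frac12$. It does not address recovery from samples.

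Known results for related classes suggest that random inputs lose nothing. For Sobolev functions on bounded convex domains they lose at most a logarithm [16]. For $(\boldsymbol b,\varepsilon)$-holomorphic maps, which are bounded on $\ell^1$-type neighborhoods, i.i.d. samples are near-optimal in mean square [1, 3] and in the uniform norm [4]. In our notation the uniform rate is $s-1$. Extrapolation to larger cubes for this class is studied in [2].

Mean-square rates from noisy data were obtained in [18]. Hoang, Wang and Zech [12] prove matching lower bounds for the larger, $\ell^1$-type class. For the uniform norm they give upper and lower bounds that do not match. They leave optimal rates for the class of [10] open [12, Rmk. 2.3].

### 1.2 Contributions

We determine the optimal worst-case rates for the class of [10], for all $s>\frac12$.

| $N$ exact evaluations | rate | at $s=3/2$ |
|---|---|---|
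| bounds available from [10, 4], for $s>1$ | $s-1$ | $1/2$ |
| i.i.d. inputs, one sample for all operators | $s-1+\frac1{4s}$ | $2/3$ |
| i.i.d. inputs, operator fixed in advance | $s-1+\frac1{2s+1}$ | $3/4$ |
| chosen inputs | $s-\frac12$ | $1$ |

The two middle rows are the main result, Theorem 3.1. The last row is the benchmark, and we include its proof. Theorem 3.3 extends the main result to noise and to smoother training inputs.

The mechanism is as follows. Bounded polynomials of high degree can imitate independent noise of size almost $N^{-(s-1/2)}$ on a random sample. A normalized linear functional of $k$ coordinates with indices of order $k$ has size $k^{-s}$ at a random input, but can have size $k^{-(s-1/2)}$ at a vertex of the cube. It can thus be hidden on the sample and still be large in the worst case.

Several ideas come from elsewhere. Our first error criterion is the radius of random information [11]. That high-degree components act like noise is known in high-dimensional kernel regression [9]. Norm bounds for random multilinear forms are of Kahane–Salem–Zygmund type [13], and Section 5.3 uses Assouad's method [19]. The upper bounds use least squares [8], the passage from $L^2$ to $L^\infty$ through Christoffel functions [15], and a Monte Carlo correction of the residual, as in [14]. Replacing signed functionals by probability measures before tensorizing is a device from dimension-free Remez inequalities [5]. Grouping coordinates dyadically to avoid a loss in the rate is the key step of [17].

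### 1.3 Layout

Section 2 fixes the setting, and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds for i.i.d. inputs. Section 6 treats sparse grids and other sampling models. Section 7 gives an example.

### 1.4 Notation

We write $A\lesssim B$ if $A\le CB$ with a constant $C$ that is independent of $N$, of the noise level, of the operator and of running indices. We write $A\simeq B$ if also $B\lesssim A$. "With high probability" means on events whose probability tends to one as $N\to\infty$. The set of finitely supported multi-indices in $\mathbb N_0^{\mathbb N}$ is $\mathcal F$. A subscript $\mathbb C$ denotes complexification, and real linear functionals are extended complex linearly.

## 2 Setting

### 2.1 Framework

Let $\mathcal X$ and $\mathcal Y\ne\{0\}$ be real separable Hilbert spaces. Let $(\psi_j)_{j\in\mathbb N}$ be a Riesz basis of $\mathcal X$ with dual basis $(\tilde\psi_j)$. Fix $s>\frac12$, $r>0$ and weights $w_j\simeq1/j$, as in the examples of [10]. Put
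$$
\kappa:=s-\tfrac12,\qquad b_j:=rw_j^s,\qquad U:=[-1,1]^{\mathbb N},\qquad \sigma(y):=\sum_j b_jy_j\psi_j .
$$
The map $\sigma$ is a homeomorphism from $U$ onto the compact cube $\mathcal C:=\sigma(U)$, denoted $C_r^s(\mathcal X)$ in [10]. The worst-case norm is $\|\mathcal G\|_\infty:=\sup_{a\in\mathcal C}\|\mathcal G(a)\|_{\mathcal Y}$.

Fix a bounded open set $O\subset\mathcal X_{\mathbb C}$ containing $\mathcal C$, and let
$$
\mathcal H:=\Big\{\mathcal G:O\to\mathcal Y_{\mathbb C}\text{ holomorphic}:\ \sup_{a\in O}\|\mathcal G(a)\|\le1,\ \ \mathcal G(\mathcal C)\subset\mathcal Y\Big\}.
$$
This is the holomorphy assumption of [10] without output smoothness, which is added in Section 3.4. We identify $\mathcal G$ with $u:=\mathcal G\circ\sigma$. By compactness of $\mathcal C$, there is $r_0>0$ such that for $z\in\mathbb C^{\mathbb N}$,
$$
\sum_jb_j^2|z_j-y_j|^2\le r_0^2\ \text{ for some }y\in U\quad\Longrightarrow\quad\sigma(z)\in O. \tag{2.1}
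$$

### 2.2 Training data

For $\gamma\ge0$ and $J\in\mathbb N$, set $\theta_j:=1$ for $j\le J$ and $\theta_j:=j^{-\gamma}$ for $j>J$. Let $\mu_\gamma$ be the uniform product probability measure on
$$
U_\gamma:=\prod_j[-\theta_j,\theta_j]\subset U .
$$
The measure $\mu_0$ does not depend on $J$ and is the one used in [10]. In general the training inputs have smoothness $\bar s:=s+\gamma$, while the error is always measured on all of $\mathcal C$.

We draw $y^1,\dots,y^N$ independently from $\mu_\gamma$, put $a^i:=\sigma(y^i)$, and observe
$$
d_i=\mathcal G(a^i)+\xi_i,\qquad i=1,\dots,N.
$$
The errors $\xi_i\in\mathcal Y$ have a known level $\epsilon\in[0,1]$, which may depend on $N$. Exact data correspond to $\epsilon=0$.

### 2.3 Error criteria

A *method* is a Borel map $A:(U\times\mathcal Y)^N\to C^0(\mathcal C;\mathcal Y)$. This covers neural and spectral surrogates of any size, however they are trained. Write $\hat{\mathcal G}:=A((y^i,d_i)_{i\le N})$ and define
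$$
e_N^{\rm all}:=\inf_A\ \sup_{\mathcal G\in\mathcal H}\ \sup_{\max_i\|\xi_i\|\le\epsilon}\|\mathcal G-\hat{\mathcal G}\|_\infty,
\qquad
e_N^{\rm each}:=\inf_A\ \sup_{\mathcal G\in\mathcal H}\ \sup_{\xi}\ \mathbb E\|\mathcal G-\hat{\mathcal G}\|_\infty .
$$
The first quantity is a function of the inputs. It is the type of guarantee that [10] proves for sparse grids. The second is the minimax risk. Its inner supremum runs over i.i.d. centered errors that are independent of the inputs and satisfy $\mathbb E\|\xi_i\|^2\le\epsilon^2$.

## 3 Main results

### 3.1 Worst-case error for i.i.d. inputs

**Theorem 3.1.** *Let $s>\frac12$ and $\gamma=\epsilon=0$, and set*
$$
\rho_{\rm all}:=s-1+\frac1{4s},\qquad\rho_{\rm each}:=s-1+\frac1{2s+1}.
$$
*Fix $\delta>0$.*

1. *With high probability, $N^{-\rho_{\rm all}-\delta}\le e_N^{\rm all}\le N^{-\rho_{\rm all}+\delta}$.*
2. *For all large $N$, $N^{-\rho_{\rm each}-\delta}\le e_N^{\rm each}\le N^{-\rho_{\rm each}+\delta}$.*

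*The upper bounds are attained by polynomial surrogates that depend linearly on the outputs. The lower bounds already hold for polynomials in $\mathcal H$ with one-dimensional range and degree bounded in terms of $\delta$.*

### 3.2 Worst-case error for chosen inputs

**Proposition 3.2.** *Let $s>\frac12$, $\epsilon=0$ and $\delta>0$. For all large $N$, a sparse-grid interpolant with at most $N$ nodes has error at most $N^{-\kappa+\delta}$ for all $\mathcal G\in\mathcal H$. For every choice of $N$ inputs, $e_N^{\rm all}\gtrsim N^{-\kappa}$.*

We have $\max\{0,s-1\}<\rho_{\rm all}<\rho_{\rm each}<\kappa$ for all $s>\frac12$. Matching $N$ chosen inputs takes about $N^{2s/(2s-1)}$ random inputs under the first criterion, and about $N^{(2s+1)/(2s)}$ under the second.

### 3.3 Smoother training inputs and noisy outputs

**Theorem 3.3.** *Let $s>\frac12$ and $\gamma\ge0$. There is $J_0$ such that the following holds for every fixed $J\ge J_0$ and $\delta>0$. Put*
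$$
\epsilon_N:=\max\{\epsilon,\ N^{-(\kappa+\gamma)}\}.
$$

1. *With high probability,*
$$N^{-\delta}\,\epsilon_N^{\kappa/\bar s}\le e_N^{\rm all}\le N^{\delta}\,\epsilon_N^{\kappa/\bar s}.$$
2. *For all large $N$,*
$$N^{-\delta}\Big(\frac{\epsilon_N}{\sqrt N}\Big)^{\kappa/(\bar s+1/2)}\le e_N^{\rm each}\le N^{\delta}\Big(\frac{\epsilon_N}{\sqrt N}\Big)^{\kappa/(\bar s+1/2)}.$$

Exact data thus give the same rates as data with noise of level $N^{-(\kappa+\gamma)}$. For $\epsilon=0$ the two rates are
$$
\kappa\Big(1-\frac1{2(s+\gamma)}\Big)\qquad\text{and}\qquad\kappa\Big(1-\frac1{2(s+\gamma)+1}\Big).
$$
At $\gamma=0$ they equal $\rho_{\rm all}$ and $\rho_{\rm each}$, so Theorem 3.1 is a special case. Both increase strictly to the optimal rate $\kappa$ as $\gamma\to\infty$.

Noise limits this gain: for $\epsilon=N^{-p}$, both rates are maximized by $\gamma=\max\{0,p-\kappa\}$. For fixed $\epsilon>0$ and $\gamma=0$, the minimax rate is $(s-\frac12)/(2s+1)$. For scalar outputs, this answers the uniform-norm case of the question in [12, Rmk. 2.3].

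### 3.4 Other sampling models

The cost in [10] is the number of scalar queries. Let $(\eta_j)_{j\in\mathbb N}$ be a Riesz basis of $\mathcal Y$ with dual basis $(\tilde\eta_j)$, and let $t>0$. Define $\mathcal H^t$ like $\mathcal H$, with the bound on $O$ replaced by
$$\sum_j|\langle\mathcal G(a),\tilde\eta_j\rangle|^2w_j^{-2t}\le1 .$$
A *scalar-query method* fixes in advance a set of at most $N$ pairs $(i,j)\in\{1,\dots,N\}\times\mathbb N$. It sees the inputs and, for these pairs, the numbers $\langle\mathcal G(a^i),\tilde\eta_j\rangle$.

**Corollary 3.4.** *For $\mathcal H^t$ and scalar-query methods, the error bounds of Theorem 3.1 and Proposition 3.2 hold with the rates*
$$
\min\Big\{s-1+\frac1{4s},\,t\Big\},\qquad\min\Big\{s-1+\frac1{2s+1},\,t\Big\},\qquad\min\Big\{s-\frac12,\,t\Big\}.
$$

Moderate reweighting and subsampling do not remove the loss.

**Corollary 3.5.** *Draw $M_N\ge N$ i.i.d. candidates from a law whose density with respect to $\mu_0$ is at most $D_N$, and select $N$ of them by any rule. If $D_NM_N\le N^{1+o(1)}$, then for every $\delta>0$ the selected inputs satisfy $e_N^{\rm all}\ge N^{-\rho_{\rm all}-\delta}$ with high probability.*

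## 4 Proof of the upper bounds in Theorem 3.3

No constant in this section depends on $\mathcal Y$. Since $\delta>0$ is arbitrary, it suffices to prove each bound up to a constant factor and with a fixed multiple of $\delta$.

### 4.1 Auxiliary results

Let $P_n:C^0([-1,1])\to\mathbb P_n$, $n\in\mathbb N_0$, be linear projections onto the real polynomials of degree at most $n$. Assume that for some $\tau\ge1$,
$$
\|P_n\|_{L^\infty\to L^\infty}\le(1+n)^\tau. \tag{4.1}
$$
The Legendre polynomials $L_n$, orthonormal for $\mathrm dy/2$, satisfy $|L_n|\le\sqrt{2n+1}$ on $[-1,1]$. By Cauchy–Schwarz, the Legendre projections satisfy (4.1) with $\tau=1$.

Let $P_n^\theta$ be $P_n$ rescaled to $[-\theta,\theta]$, and put $\Delta_n^\theta:=P_n^\theta-P_{n-1}^\theta$ with $P_{-1}^\theta:=0$. The functional $P_0$ has norm one and fixes constants, so it is a probability measure. Hence, for $\nu\in\mathcal F$, the operator $\Delta_\nu:=\bigotimes_j\Delta^{\theta_j}_{\nu_j}$ is bounded from $C^0(U_\gamma)$ into a finite-dimensional space of polynomials. It is given by integration against finite signed measures, so it also acts on complex-valued and $\mathcal Y$-valued functions.

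We will use Chebyshev's growth bound
$$
\max_{[-h,h]}|p|\le(2h/\theta)^n\max_{[-\theta,\theta]}|p|,\qquad p\in\mathbb P_n,\quad h\ge\theta>0. \tag{4.2}
$$

**Lemma 4.1.** *Let $0<\theta\le h$, $y\in[-h,h]$, $\zeta\in\mathbb C$ and $R\ge3\cdot2^{\tau+3}h\max\{1,|\zeta|\}$. There is a probability measure $\lambda$ on the circle $|z|=R$ such that for all polynomials $p$,*
$$
\sum_{n\ge0}\zeta^n(\Delta_n^\theta p)(y)=\int p\,\mathrm d\lambda .
$$

*Proof.* Let $c_i$ be the left-hand side for $p(z)=z^i$. Only terms with $n\le i$ contribute, and $c_0=1$. For $i\ge1$, (4.1) and (4.2) give
$$
|c_i|\le(i+1)\max\{1,|\zeta|\}^i\cdot2(1+i)^\tau\theta^i\,(2h/\theta)^i\le(R/3)^i,
$$
where we used $2\le1+i\le2^i$. The function
$$\varphi\mapsto1+2\operatorname{Re}\sum_{i\ge1}c_iR^{-i}e^{-\mathrm ii\varphi}$$
is therefore nonnegative. Take it as the density of $\lambda$ with respect to $\mathrm d\varphi/2\pi$, where $z=Re^{\mathrm i\varphi}$. Then $\int z^i\,\mathrm d\lambda=c_i$ for all $i\ge0$. ∎

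For $j\ge3$ set
$$
k_j:=\big\lfloor\log_2\big(j(\log j)^{-1/\kappa}\big)\big\rfloor,\qquad R_j:=3\cdot2^{\tau+3}\frac{j^\kappa}{\log j}.
$$
Then $b_j^2R_j^2\lesssim1/(j\log^2j)$. We can thus choose $J_0\ge3$ such that for $J\ge J_0$,
$$
\sum_{j>J}b_j^2R_j^2\le r_0^2,\qquad 24j^{2\gamma}\le2^{(2\gamma+1)k_j}\quad(j>J). \tag{4.3}
$$
Since $2^{k_j}\le j$, this implies $2^{k_j}\ge24$ for $j>J$. For $\ell\in\mathbb N_0$ define
$$
\Lambda_\ell:=\Big\{\nu\in\mathcal F:\ \max_{j\le J}\nu_j\le\ell^2,\ \ \sum_{j>J}k_j\nu_j\le\ell\Big\},\qquad S_\ell:=\sum_{\nu\in\Lambda_\ell}\Delta_\nu .
$$
The set $\Lambda_\ell$ is finite and downward closed.

**Proposition 4.2.** *For every $\delta>0$, uniformly in $\mathcal G\in\mathcal H$,*
$$
\sup_U\|u-S_\ell u\|\lesssim2^{-(\kappa-\delta)\ell},\qquad\sup_{U_\gamma}\|u-S_\ell u\|\lesssim2^{-(\kappa+\gamma-\delta)\ell}.
$$

*Proof.* Testing with unit vectors of $\mathcal Y$, we may assume that $u$ is scalar. For the first bound put $q:=2^\kappa$ and $h_j:=1$. For the second put $q:=2^{\kappa+\gamma}$ and $h_j:=\theta_j$. In both cases
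$$
h_j\ge\theta_j,\qquad h_jq^{k_j}\le j^\kappa/\log j\qquad(j>J). \tag{4.4}
$$
Write $S_\ell=QT$, where $Q:=P_{\ell^2}^{\otimes J}$ acts on the first $J$ variables and $T$ on the remaining ones.

**Step 1.** Let $p$ be a polynomial in $y_{J+1},\dots,y_d$, and let $\|p\|_R$ be its maximum modulus on the polydisc $|z_j|\le R_j$. Fix $y$ with $y_j\in[-h_j,h_j]$ and consider the polynomial
$$
F(\zeta):=\sum_\nu\zeta^{\sum_jk_j\nu_j}(\Delta_\nu p)(y),
$$
where $\nu$ is supported in $\{J+1,\dots,d\}$. By telescoping, $F(1)=p(y)$. Moreover, $(Tp)(y)$ is the sum of the coefficients of $F$ of degree at most $\ell$.

Let $|\zeta|\le q$. By (4.4), Lemma 4.1 applies in the variable $y_j$ with $\zeta^{k_j}$ in place of $\zeta$ and with radius $R_j$. So $F(\zeta)$ is the integral of $p$ against a product of probability measures, and $|F(\zeta)|\le\|p\|_R$. Cauchy's estimates yield
$$
|p(y)-(Tp)(y)|\le\sum_{i>\ell}q^{-i}\|p\|_R=\frac{q^{-\ell}}{q-1}\|p\|_R. \tag{4.5}
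$$

**Step 2.** Fix $x\in[-1,1]^J$. By (2.1) and (4.3), the function $u(x,z_{J+1},\dots,z_d,0,\dots)$ is holomorphic near the closed polydisc and bounded by one there. Its Taylor polynomials converge uniformly on the polydisc, which contains $[-1,1]^{d-J}$. Hence it satisfies (4.5).

As $d\to\infty$, these truncations converge to $u(x,\cdot)$ uniformly on the real cube, because $\mathcal G$ is uniformly continuous on $\mathcal C$. Thus $|u-Tu|\le q^{-\ell}/(q-1)$ on $\prod_j[-h_j,h_j]$.

**Step 3.** Fix the variables $y_j\in[-1,1]$, $j>J$. By (2.1), $u$ is holomorphic and bounded by one in the first $J$ variables on a fixed complex neighborhood of $[-1,1]^J$. Its tensor Chebyshev expansion therefore converges geometrically. Since $Q$ is a projection of norm at most $(1+\ell^2)^{\tau J}$, there is $c>0$ with
$$|u-Qu|\lesssim(1+\ell^2)^{\tau J}e^{-c\ell^2}\quad\text{on }U.$$
The decomposition $u-S_\ell u=(u-Qu)+Q(u-Tu)$ now gives
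$$|u-S_\ell u|\lesssim(1+\ell^2)^{\tau J}q^{-\ell}\quad\text{on }\prod_j[-h_j,h_j].\qquad∎$$

In the rest of this section we use the Legendre projections. The polynomials $L_\nu(y):=\prod_jL_{\nu_j}(y_j/\theta_j)$ are orthonormal in $L^2:=L^2(\mu_\gamma)$. The operator $S_\ell$ is the orthogonal projection onto
$$
V_\ell:=\Big\{\sum_{\nu\in\Lambda_\ell}c_\nu L_\nu:\ c_\nu\in\mathcal Y\Big\}.
$$
Put $K_\ell(y):=\sum_{\nu\in\Lambda_\ell}L_\nu(y)^2$.

**Lemma 4.3.** *For every $\delta>0$,*
$$
|\Lambda_\ell|\le\sup_{U_\gamma}K_\ell\lesssim2^{(1+\delta)\ell},\qquad\sup_UK_\ell\lesssim2^{(2\gamma+1+\delta)\ell}.
$$

*Proof.* The first inequality follows from $\int K_\ell\,\mathrm d\mu_\gamma=|\Lambda_\ell|$. For $j>J$, (4.2) and $2n+1\le3^n$ give $L_n(y_j/\theta_j)^2\le m_j^n$, with $m_j:=12$ on $U_\gamma$ and $m_j:=12j^{2\gamma}$ on $U$.

Put $\alpha:=1+\delta/2$ in the first case and $\alpha:=2\gamma+1+\delta/2$ in the second. The numbers $m_j2^{-\alpha k_j}$ are summable, and they are at most $\frac12$ by (4.3). Bounding the indicator of $\sum_jk_j\nu_j\le\ell$ by $2^{\alpha(\ell-\sum_jk_j\nu_j)}$, we get
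$$
K_\ell\le(1+\ell^2)^{2J}\,2^{\alpha\ell}\prod_{j>J}\big(1-m_j2^{-\alpha k_j}\big)^{-1}\lesssim2^{(\alpha+\delta/2)\ell}.\qquad∎
$$

For $p\in V_\ell$, Cauchy–Schwarz gives $\|p(y)\|\le K_\ell(y)^{1/2}\|p\|_{L^2}$. With Proposition 4.2 and Lemma 4.3, it follows that for all $p\in V_\ell$,
$$
\sup_U\|u-p\|\lesssim2^{\delta\ell}\Big(2^{-\kappa\ell}+2^{(\gamma+1/2)\ell}\|p-S_\ell u\|_{L^2}\Big). \tag{4.6}
$$

We also use the following result [8, Thm. 1]. Let $\varphi_1,\dots,\varphi_D$ be orthonormal for a probability measure, with $\sum_i\varphi_i^2\le K$. Their empirical Gram matrix $G$ at $N$ i.i.d. points satisfies
$$
\mathbb P\big(\|G-I\|>\tfrac12\big)\le2De^{-cN/K}, \tag{4.7}
$$
where $c>0$ is an absolute constant.

**Lemma 4.4.** *Fix $\delta>0$. There are events $\Omega_N$, depending only on the inputs, such that $\mathbb P(\Omega_N^c)$ decays faster than every power of $N$. There is a polynomial $\hat u$, linear in $(d_i)$ and zero off $\Omega_N$, such that on $\Omega_N$,*
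$$
\|u-\hat u\|_{L^2}\lesssim N^{-(\kappa+\gamma)+\delta}+\Big(\frac1N\sum_i\|\xi_i\|^2\Big)^{1/2}
$$
*for all $\mathcal G\in\mathcal H$ and all errors $(\xi_i)$.*

*Proof.* Let $\delta'>0$ be small and put $\ell_0:=\lfloor(1-\delta')\log_2N\rfloor$. Lemma 4.3 gives $\sup_{U_\gamma}K_{\ell_0}\lesssim N^{1-\delta'^2}$. Let $\Omega_N$ be the event $\|G-I\|\le\frac12$ for the system $(L_\nu)_{\nu\in\Lambda_{\ell_0}}$. The probability bound follows from (4.7).

On $\Omega_N$, let $\hat u\in V_{\ell_0}$ be the least-squares fit to the data. Then $\hat u-S_{\ell_0}u$ is the least-squares fit to the values $e_i:=(u-S_{\ell_0}u)(y^i)+\xi_i$. Expanding in an orthonormal basis of $\mathcal Y$, we find
$$
\|\hat u-S_{\ell_0}u\|_{L^2}^2\le\frac2N\sum_i\|(\hat u-S_{\ell_0}u)(y^i)\|^2\le\frac2N\sum_i\|e_i\|^2 .
$$
For $\delta'$ small enough, the second bound of Proposition 4.2 gives the claim. ∎

### 4.2 Upper bound for $e_N^{\rm all}$

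We fit in a large space and then truncate. Let $\ell\in\mathbb N_0$ be minimal with $2^{\bar s\ell}\ge1/\epsilon_N$. Then $2^\ell\simeq\epsilon_N^{-1/\bar s}\le N$. The surrogate is $p:=S_\ell\hat u$.

On $\Omega_N$, for all $\mathcal G\in\mathcal H$ and all admissible errors,
$$\|p-S_\ell u\|_{L^2}\le\|\hat u-u\|_{L^2}\lesssim N^\delta\epsilon_N .$$
Since $\kappa+\gamma+\frac12=\bar s$, (4.6) yields
$$
\sup_U\|u-p\|\lesssim N^{2\delta}\big(2^{-\kappa\ell}+2^{(\gamma+1/2)\ell}\epsilon_N\big)\lesssim N^{2\delta}\epsilon_N^{\kappa/\bar s}.\qquad∎
$$

### 4.3 Upper bound for $e_N^{\rm each}$

Compute $\hat u$ from the first $N_1:=\lfloor N/2\rfloor$ pairs. Lemma 4.4 and $\|u\|\le1$ give $\mathbb E\|u-\hat u\|_{L^2}^2\lesssim N^{2\delta}\epsilon_N^2$.

Let $\ell\in\mathbb N_0$ be minimal with $2^{(\bar s+1/2)\ell}\ge\sqrt N/\epsilon_N$. Again $2^\ell\lesssim N$. Use the remaining pairs to correct the coefficients:
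$$
p:=S_\ell\hat u+\sum_{\nu\in\Lambda_\ell}\Big(\frac1{N-N_1}\sum_{i>N_1}L_\nu(y^i)\big(d_i-\hat u(y^i)\big)\Big)L_\nu .
$$
Given the first $N_1$ pairs, the summands in $i$ are i.i.d., and $p$ has mean $S_\ell u$. Summing the variances of the coefficients gives
$$
\mathbb E\|p-S_\ell u\|_{L^2}^2\le\frac2N\sup_{U_\gamma}K_\ell\cdot\big(\mathbb E\|u-\hat u\|^2_{L^2}+\epsilon^2\big)\lesssim N^{3\delta}\,\frac{2^\ell\epsilon_N^2}N .
$$
Since $\kappa+\gamma+1=\bar s+\frac12$, (4.6) yields
$$
\mathbb E\sup_U\|u-p\|\lesssim N^{3\delta}\Big(2^{-\kappa\ell}+2^{(\gamma+1)\ell}\frac{\epsilon_N}{\sqrt N}\Big)\lesssim N^{3\delta}\Big(\frac{\epsilon_N}{\sqrt N}\Big)^{\kappa/(\bar s+1/2)}.\qquad∎
$$

## 5 Proof of the lower bounds in Theorem 3.3

Fix a unit vector $v\in\mathcal Y$ and an integer $m\ge\max\{2,1/\delta\}$. Constants may depend on $m$ and $J$. All operators in this section have the form $fv$, where $f$ is a real polynomial of degree at most $m$ in finitely many coordinates. Such an operator lies in $\mathcal H$ as soon as $\sup_O|f|\le1$.

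### 5.1 Auxiliary results

Introduce the coordinates $x_j(a):=\langle a,\tilde\psi_j\rangle/(b_j\theta_j)$. The numbers $x_j(a^i)$ are independent and uniform on $[-1,1]$. Since $O$ is bounded and $b_j\theta_j\gtrsim j^{-\bar s}$, the vector $x_B:=(x_j)_{j\in B}$ satisfies, for finite $B\subset\mathbb N$,
$$
\sup_{a\in O}\|x_B(a)\|_2\lesssim(\max B)^{\bar s}. \tag{5.1}
$$

**The linear part.** For $k\in\mathbb N$, let $B_0$ consist of the $k$ odd integers in $(2k,4k)$. For $\omega\in\{\pm1\}^{B_0}$ put $g_\omega:=\sum_{j\in B_0}\omega_jx_j$. By (5.1) and the definition of $\theta_j$,
$$
\sup_O|g_\omega|\lesssim k^{\bar s+1/2},\qquad\theta_j^{-1}\gtrsim k^\gamma\quad(j\in B_0). \tag{5.2}
$$

**The multilinear part.** Put $n:=\lceil N^{1/m}\log^2N\rceil$. Split the even integers in $[2,2mn]$ into sets $B_1,\dots,B_m$ of size $n$. For $T\in\mathbb R^{n^m}$ define
$$
\phi(a):=x_{B_1}(a)\otimes\dots\otimes x_{B_m}(a),\qquad h_T(a):=T\cdot\phi(a).
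$$
Let $\|T\|_{\rm op}$ be the maximum of $|T\cdot(z_1\otimes\dots\otimes z_m)|$ over real unit vectors $z_l\in\mathbb R^n$. Splitting each factor into real and imaginary parts and using (5.1), we obtain
$$
\sup_O|h_T|\lesssim n^{m\bar s}\|T\|_{\rm op}. \tag{5.3}
$$
These polynomials will imitate noise of level
$$
\beta_N:=n^{-m(\bar s-1/2)-1/2}=N^{-(\kappa+\gamma)-\frac1{2m}-o(1)}. \tag{5.4}
$$

Let $\Phi\in\mathbb R^{N\times n^m}$ have the rows $\phi(a^i)$. To bound its smallest singular value we use [20, Thm. 5.62], stated here for unit vectors. Let $z_1,\dots,z_N$ be independent random unit vectors in $\mathbb R^D$, $D\ge N$, with $\mathbb Ez_iz_i^\top=I/D$. Then their Gram matrix $\Gamma$ satisfies
$$
\mathbb E\|\Gamma-I\|\le C\Big(\log N\cdot\mathbb E\max_i\sum_{i'\ne i}(z_i\cdot z_{i'})^2\Big)^{1/2} \tag{5.5}
$$
with an absolute constant $C$.

**Lemma 5.1.** *The event $E_N:=\{\Phi\Phi^\top\succeq\frac12(n/4)^mI\}$ has probability tending to one.*

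*Proof.* Put $z_i:=\phi(a^i)/\|\phi(a^i)\|_2$. This is a tensor product of $m$ independent unit vectors. The law of each factor is invariant under sign changes and permutations of coordinates, so $\mathbb Ez_iz_i^\top=n^{-m}I$.

Let $E'$ be the event that for all $l\in\{1,\dots,m\}$ and all $i\ne i'$,
$$
\|x_{B_l}(a^i)\|_2^2\ge n/4,\qquad\big(x_{B_l}(a^i)\cdot x_{B_l}(a^{i'})\big)^2\le8n\log N .
$$
The coordinates have variance $\frac13$, so Hoeffding's inequality gives $\mathbb P(E'^c)\le mNe^{-n/72}+mN^{-2}$. On $E'$ we have $(z_i\cdot z_{i'})^2\le(128\log N/n)^m$. Hence
$$
\mathbb E\max_i\sum_{i'\ne i}(z_i\cdot z_{i'})^2\le N\Big(\frac{128\log N}n\Big)^m+N\,\mathbb P(E'^c)\lesssim(\log N)^{-m}.
$$
As $m\ge2$, (5.5) and Markov's inequality show that $\Gamma\succeq\frac12I$ with high probability. On $E'$, every row of $\Phi$ has squared norm at least $(n/4)^m$. The two facts together imply $E_N$. ∎

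**Lemma 5.2.** *Let $T\in\mathbb R^{n^m}$ be random, with $\mathbb Ee^{T\cdot z}\le e^{\varsigma^2\|z\|_2^2/2}$ for all $z\in\mathbb R^{n^m}$. Then $\|T\|_{\rm op}\le C_m\varsigma\sqrt n$ with probability at least $1-e^{-n}$, where $C_m$ depends only on $m$.*

*Proof.* The unit sphere of $\mathbb R^n$ has a $\frac1{2m}$-net with at most $(1+4m)^n$ points. Replacing the $m$ arguments one at a time shows that $\|T\|_{\rm op}$ is at most twice the maximum over tuples of net points. By the Chernoff and union bounds, the failure probability is at most $2(1+4m)^{mn}e^{-C_m^2n/8}$. This is at most $e^{-n}$ for $C_m$ large. ∎

### 5.2 Lower bound for $e_N^{\rm all}$

Let $g:=\sum_{j\in B_0}x_j$, and let $a^*\in\mathcal C$ be the image under $\sigma$ of the indicator sequence of $B_0$. Then
$$
g(a^*)=\sum_{j\in B_0}\theta_j^{-1}\gtrsim k^{1+\gamma},\qquad h_T(a^*)=0\quad\text{for all }T. \tag{5.6}
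$$
Suppose that $\sup_O|f|\le1$ and $|f(a^i)|\le\epsilon$ for all $i$. Then both $fv$ and $-fv$ are consistent with the data $d_i=0$, so $e_N^{\rm all}\ge|f(a^*)|$. We construct two such functions.

**Step 1.** Take $k:=\lceil\beta_N^{-1/\bar s}\rceil$. The vector $\mathbf g:=(g(a^i))_{i\le N}$ involves only odd coordinates, so it is independent of $\Phi$. On $E_N$ put
$$
\Phi^\dagger:=\Phi^\top(\Phi\Phi^\top)^{-1},\qquad T:=\Phi^\dagger\mathbf g .
$$
Then $\|\Phi^\dagger\|\lesssim n^{-m/2}$, and $h_T(a^i)=g(a^i)$ for all $i$.

Hoeffding's lemma gives $\mathbb Ee^{\mathbf g\cdot z}\le e^{k\|z\|_2^2/2}$ for $z\in\mathbb R^N$. Conditionally on $\Phi$, Lemma 5.2 therefore applies to $T$ with $\varsigma=\sqrt k\|\Phi^\dagger\|$. By (5.3), with high probability,
$$
\sup_O|h_T|\lesssim n^{m\bar s}\sqrt k\,n^{(1-m)/2}=\sqrt k/\beta_N\le k^{\bar s+1/2}.
$$
For a small constant $c>0$, the polynomial
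$$f:=ck^{-\bar s-1/2}(g-h_T)$$
is then bounded by one on $O$ and vanishes at all training inputs. By (5.6),
$$
e_N^{\rm all}\ge f(a^*)\gtrsim k^{-\kappa}\gtrsim\beta_N^{\kappa/\bar s}. \tag{5.7}
$$

**Step 2.** If $\epsilon>0$, take instead $k:=\lceil\epsilon^{-1/\bar s}\rceil$. By Hoeffding's inequality, $\max_i|g(a^i)|\le2\sqrt{k\log N}$ with probability at least $1-2/N$. For a small constant $c>0$, the function $f:=ck^{-\bar s-1/2}g/\sqrt{\log N}$ then satisfies $\sup_O|f|\le1$ and $|f(a^i)|\le\epsilon$. Hence $e_N^{\rm all}\gtrsim\epsilon^{\kappa/\bar s}/\sqrt{\log N}$.

Since $\kappa/\bar s<1$ and $\frac1{2m}\le\frac\delta2$, the two steps and (5.4) give the lower bound in Theorem 3.3(1). ∎

**Remark 5.3.** The derivation of (5.7) is valid for every $m\ge2$. For $m=2$ and $\gamma=0$, it bounds the rate by $\kappa(1-\frac1{4s})$. So quadratic functionals already force the loss of a power of $N$.

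### 5.3 Lower bound for $e_N^{\rm each}$

The operator may no longer depend on the inputs, so we draw it at random. Let $\omega$ be uniform on $\{\pm1\}^{B_0}$, and let $W\in\mathbb R^{n^m}$ and $Z\in\mathbb R^N$ be standard Gaussian. Take these independent of each other and of the inputs. Put
$$
f:=\alpha g_\omega+cn^{-m\bar s-1/2}h_W,\qquad\alpha:=ck^{-\bar s-1/2},\qquad\xi_i:=\epsilon Z_iv .
$$
By (5.2), (5.3) and Lemma 5.2, we can fix $c>0$, independently of $k$ and $N$, such that
$$
\mathbb P(fv\in\mathcal H)\ge1-e^{-n}. \tag{5.8}
$$

**Step 1.** We show that the signs cannot be identified. Fix inputs for which $E_N$ holds, and put $\beta:=\max\{\beta_N,\epsilon\}$. The data are multiples of $v$. Given $\omega$, their coefficients form a Gaussian vector with mean $(\alpha g_\omega(a^i))_i$ and covariance
$$
\Sigma=c^2n^{-2m\bar s-1}\Phi\Phi^\top+\epsilon^2I\ \succeq\ c_1^2\beta^2I,
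$$
where $c_1>0$ is a constant.

Flipping one sign changes the mean by a vector of norm at most $2\alpha\sqrt N$. The Kullback–Leibler divergence between the two data laws is thus at most $2\alpha^2N/(c_1\beta)^2$. By Pinsker's inequality, their total variation distance is at most $\alpha\sqrt N/(c_1\beta)$. This is at most $\frac12$ for
$$
k:=\Big\lceil\big(C_1\sqrt N/\beta\big)^{1/(\bar s+1/2)}\Big\rceil,\qquad C_1:=\max\{1,2c/c_1\}.
$$
Every estimator $\hat\omega$ then errs in each coordinate with probability at least $\frac14$. The number $H\le k$ of its errors has mean at least $k/4$, which forces
$$
\mathbb P(H\ge k/8)\ge\tfrac17. \tag{5.9}
$$

**Step 2.** We turn a surrogate into an estimator of the signs. Let $\mathcal V\subset\mathcal C$ be the finite set of all $\sigma(y)$ with $y_j=\pm1$ for $j\in B_0$ and $y_j=0$ otherwise. On $\mathcal V$ we have $f=\alpha g_\omega$.

Given a method, let $\hat\omega$ be the first minimizer, in a fixed ordering, of $\omega'\mapsto\max_{\mathcal V}|\langle\hat{\mathcal G},v\rangle-\alpha g_{\omega'}|$. The triangle inequality and (5.2) give
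$$
\|fv-\hat{\mathcal G}\|_\infty\ge\frac\alpha2\max_{\mathcal V}|g_\omega-g_{\hat\omega}|=\alpha\sum_{j:\,\hat\omega_j\ne\omega_j}\theta_j^{-1}\gtrsim\alpha k^\gamma H .
$$

**Step 3.** By (5.8) and (5.9), with probability at least $\frac17\mathbb P(E_N)-e^{-n}$ we have both $fv\in\mathcal H$ and
$$
\|fv-\hat{\mathcal G}\|_\infty\gtrsim\alpha k^{1+\gamma}\simeq k^{-\kappa}.
$$
By Lemma 5.1, this probability exceeds $\frac18$ for large $N$. The pair $(\omega,W)$ is independent of the inputs and errors. By Fubini's theorem, some fixed $fv\in\mathcal H$ therefore incurs this error with probability at least $\frac18$. Thus
$$
e_N^{\rm each}\gtrsim k^{-\kappa}\simeq\big(\beta/\sqrt N\big)^{\kappa/(\bar s+1/2)} .
$$
By (5.4), $\beta\ge\epsilon_NN^{-\delta/2-o(1)}$. This completes the proof of Theorem 3.3, and hence of Theorem 3.1. ∎

## 6 Sparse-grid interpolation and other sampling models

### 6.1 Proof of Proposition 3.2

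Take $\gamma=0$. Let $P_n$ be interpolation at the first $n+1$ terms of a sequence $(\chi_i)_{i\ge0}$ in $[-1,1]$ for which (4.1) holds. Real projections of Leja sequences have this property [6]. Choose $J$ so that (4.3) holds for the corresponding $\tau$.

Then $S_\ell$ is the Smolyak interpolant, which uses the $|\Lambda_\ell|$ nodes $(\chi_{\nu_j})_j$, $\nu\in\Lambda_\ell$; see [7] or [10, Sec. 5]. Choose $\ell$ maximal with $|\Lambda_\ell|\le N$. Proposition 4.2 and the cardinality bound in Lemma 4.3 give the upper bound.

For the lower bound, fix any $a^1,\dots,a^N\in\mathcal C$. The vectors $c\in\mathbb R^{2N}$ with $\sum_jc_j\langle a^i,\tilde\psi_j\rangle=0$ for all $i$ form a subspace of dimension at least $N$. Let $c$ be an extreme point of its intersection with $[-1,1]^{2N}$. At least $N$ entries of $c$ have modulus one. Otherwise some nonzero vector of the subspace would vanish at all such entries, and $c$ would not be extreme.

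A small constant multiple of $f(a):=N^{-1/2}\sum_jc_j\langle a,\tilde\psi_j\rangle$ is bounded by one on $O$. It vanishes at all inputs, while
$$\sup_{\mathcal C}|f|=N^{-1/2}\sum_{j\le2N}|c_j|b_j\gtrsim N^{-\kappa}.\qquad∎$$

### 6.2 Proof of Corollary 3.4

Let $\rho$ be $\rho_{\rm all}$, $\rho_{\rm each}$ or $\kappa$, according to the case.

**Upper bound.** Let $\delta\in(0,1)$. For $\mathcal G\in\mathcal H^t$ and $l\in\mathbb N_0$, the map
$$\mathcal G_l:=(\langle\mathcal G,\tilde\eta_j\rangle)_{2^l\le j<2^{l+1}}$$
is holomorphic, and its Euclidean norm on $O$ is $\lesssim2^{-lt}$. For $2^l\le N^{1-\delta}$, approximate it by the relevant linear method with
$$N_l:=\lfloor2^{-l}N/(1+\log_2N)\rfloor$$
inputs. Replace the other blocks by zero. This uses $\sum_l2^lN_l\le N$ scalar queries.

For large $N$ we have $N_l\ge N^{\delta/2}$, so the events of Lemma 4.4 hold simultaneously with high probability. After decoding with $(\eta_j)$, the error, or its expectation, is
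$$
\lesssim\sum_{2^l\le N^{1-\delta}}2^{-lt}N_l^{-\rho+\delta}+N^{-(1-\delta)t}\lesssim N^{-\min\{\rho,t\}+(2+t)\delta}.
$$

**Lower bound.** Take $v=\eta_1/\|\eta_1\|$ in the earlier lower bounds. A fixed multiple of each operator used there lies in $\mathcal H^t$, and scalar queries are determined by the full outputs. So the rate is at most $\rho$.

Next, some index $j\le N+1$ is never queried. The constant maps $\pm w_j^t\eta_j$ lie in $\mathcal H^t$, produce zero data and have norm $\gtrsim N^{-t}$. So the rate is at most $t$. ∎

### 6.3 Proof of Corollary 3.5

Generate the candidates by rejection sampling from an i.i.d. sequence with law $\mu_0$. Each proposal is accepted with overall probability $1/D_N$. By Chebyshev's inequality, the first $N':=\lceil2D_NM_N\rceil$ proposals contain all $M_N$ candidates with high probability.

Adding inputs cannot increase $e^{\rm all}$. The claim follows from Theorem 3.1(1), applied to these $N'=N^{1+o(1)}$ proposals with $\delta/2$ in place of $\delta$. ∎

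## 7 Example: diffusion equation on the torus

As in [10], let $\mathcal X=H^{s_0}(\mathbb T^d)$ with $s_0>d/2$, equipped with its Fourier basis ordered by frequency. Let $\mathcal Y$ be the mean-zero subspace of $H^1(\mathbb T^d)$. For $\bar a\in L^\infty(\mathbb T^d)$ and $F\in\mathcal Y'$, let $\mathcal G(a)\in\mathcal Y$ solve
$$-\nabla\cdot\big((\bar a+a)\nabla\mathcal G(a)\big)=F .$$

Assume that $\bar a+a\ge a_{\min}>0$ for all $a\in\mathcal C$. Since $\mathcal X$ embeds in $L^\infty$, we have $\operatorname{Re}(\bar a+a)\ge a_{\min}/2$ on a bounded complex neighborhood $O$ of $\mathcal C$. By the complex Lax–Milgram lemma and the holomorphy of operator inversion, a positive multiple of $\mathcal G$ belongs to $\mathcal H$.

Take $s=\frac32$. From $N$ exact solves at uniformly random coefficients, the surrogate of Section 4.3 has expected worst-case error $O(N^{-3/4+\delta})$ on $\mathcal C$. Drawing the coefficients from $\mu_1$, with $J$ large, improves the bound to $O(N^{-5/6+\delta})$. Sparse grids give $O(N^{-1+\delta})$. Our lower bounds concern the class $\mathcal H$ and make no assertion about this particular operator.

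## 8 Concluding remarks and further developments

For the holomorphic operators of [10], chosen inputs outperform uniformly random inputs by a power of $N$ in the worst-case norm. The loss does not appear in mean square, where Lemma 4.4 with $\gamma=0$ gives the rate $s-\frac12$ from random inputs.

Chebyshev sampling does not remove the loss. The proofs use only three properties of the uniform law on $[-1,1]$: symmetry, variance at least $\frac13$, and the bound $\sqrt{2n+1}$ for its orthonormal polynomials. The arcsine law has all three, so Theorems 3.1 and 3.3 hold for it unchanged.

We have not determined the subpolynomial factors hidden in $N^{\pm\delta}$. Nor have we determined the corresponding rates when the error is measured on a ball of the smoothness scale of [10] instead of the cube.
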